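# DENSITY ESTIMATION FOR MARKED POINT PROCESSES THINNED BY AN UNKNOWN FUNCTION OF THE MARK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_z:z\in R^d\}$ be a strictly stationary random field with values in $[0,1]$ and marginal density $f$. Each of $n$ sites $z$ is recorded, together with its mark $X_z$, only with probability $\lambda(X_z)$. Neither $\lambda$ nor the unrecorded sites are known. We determine the minimax error for $f(x_0)$, up to constants, as an explicit function of the configuration of sites. We assume that $f$ and $\lambda$ are bounded away from zero and have Hölder exponents $s$ and $\gamma\ge\min(s,1)$. We also assume that the increments of $X$ are of order $|v|^H$ with $H\le1$, that $X$ satisfies a mixing condition for pairs of sites, and that the sites are not overcrowded. For any point process of sites that is independent of $X$ and lies between two homogeneous Poisson processes, the rate is $n^{-m/(2m+1+d/H)}+n^{-s/(2s+1)}$, where $m=\max(s,\gamma)$. For hard-core sites $f$ is not identifiable. In addition, for homogeneous Poisson sites we prove a central limit theorem which allows unbounded marks.

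*2020 Mathematics Subject Classification:* Primary 62G07; Secondary 62M30, 62C20.

*Key words and phrases:* marked point process, preferential sampling, random field, density estimation, minimax rate, close pairs.

## 1. Introduction

Spatial data often take the form of a marked point process $\sum_i\delta(z_i,X_{z_i})$ whose marks are values of a stationary random field. Takahata [17] proved that, when the locations are Poisson and independent of the field, the kernel estimator of the marginal density $f$ behaves as it does for an independent sample. He also estimated joint densities from pairs of points. He noted two obstacles to going further: non-Poisson locations, and an unknown intensity.

A third obstacle is the independence itself. Large trees are noticed more often than small ones, and monitors are put where pollution is high. If a site with value $x$ is recorded with probability $\lambda(x)$, the kernel estimator converges to a multiple of $\lambda f$. An independent sample cannot separate these two factors.

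Our purpose is to show that pairs of nearby points do separate them, and to find exactly how well. Let $M(r)$ be the number of pairs of sites within distance $r$. Let $r_*$ be the distance at which $M(r)r^{H(2m+1)}$ reaches one. Here $H\le1$ measures the regularity of the field, and $m$ is the larger of the smoothness indices $s$ of $f$ and $\gamma$ of $\lambda$. We prove that the minimax error is of order

$$r_*^{Hm}+n^{-s/(2s+1)}. \tag{1.1}$$

This holds for $[0,1]$-valued fields under a mixing condition of the type used in [17], for $f$ and $\lambda$ bounded away from zero, and for $\gamma\ge\min(s,1)$. The configuration of sites is arbitrary apart from a bound on crowding, and the estimator does not need to know it. Thus the three obstacles are removed together. The price of not knowing $\lambda$ is the first term of (1.1), and it depends only on the smoother of the two functions.

Density estimation from randomly located observations has also been studied by Masry [14] and Ellis [8]. For locations that depend on the field, the basic model is that of Diggle, Menezes and Su [6], with a Gaussian field and a log-linear intensity. Pati, Reich and Dunson [15] proved posterior consistency in a related model, and Hsiao and Waller [10] proposed inverse intensity weights. Duffie and Glynn [7] treated parametric Markov processes sampled at state-dependent rates. The closest recent work is that of Lu, Xu, Yang and Guan [13]. They allow a general cross-covariance and measurement error, which we do not, but their marks and log-intensity are jointly Gaussian. None of these papers gives rates for a nonparametric density under a nonparametric selection function.

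The identity (2.4) behind our estimator is the instrumental equation of d'Haultfœuille [4], with a neighbouring mark as the instrument; compare the self-censoring model of [12]. In that literature identification rests on completeness assumptions, and rates on an assumed degree of ill-posedness [2]. When two sites coincide, the method becomes nonparametric capture–recapture [3]. Our contribution is to derive the degree of ill-posedness from the geometry of the sites and to prove a matching lower bound. That bound holds for every configuration, even a known one, and for fields with Hölder paths and finite range of dependence.

## 2. Preliminaries

Let $X$ be a measurable strictly stationary field and $Z=\{z_1,\dots,z_n\}$ a set of distinct sites. Write $X_i=X_{z_i}$. Given $X$, let $R_1,\dots,R_n$ be independent Bernoulli variables with means $\lambda(X_i)$. The data are $\{(z_i,X_i):R_i=1\}$. When $Z$ is random it is independent of $X$, and the $R_i$ are drawn given both.

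Fix $s,\gamma>0$, $0<H\le1$ and $L\ge1$, and put

$$m=\max(s,\gamma),\qquad q=\lceil m\rceil-1,\qquad U(t)=(1,t,\dots,t^q)^T.$$

Coordinates of vectors are numbered from $0$. We write $\|\cdot\|_\beta$ for the Hölder norm of order $\beta$, formed with derivatives up to order $\lceil\beta\rceil-1$. A *dyadic* number is an integer power of $2$. The letters $c$ and $C$ denote positive constants which may change from line to line.

An *$r$-pair* is an ordered pair $(i,j)$ with $0<|z_i-z_j|\le r$, and $M(r)$ is the number of $r$-pairs. Define

$$r_*=\min\{r\in(0,1]:\ M(r)\,r^{H(2m+1)}\ge1\}, \tag{2.1}$$

with $r_*=1$ if there is no such $r$. For a unit lattice cube $Q$, let $n_Q$ be the number of sites in $Q$ and $M_Q(r)$ the number of $r$-pairs whose first site is in $Q$. We call $Z$ *$L_1$-regular* if

$$\sum_Qn_Q^2\le L_1n,\qquad \sum_QM_Q(r)^2\le L_1M(r)\quad(r_*\le r\le1). \tag{2.2}$$

Every set with at most $k$ sites in each unit cube is $3^dk^2$-regular.

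As in [17], mixing is required only for pairs of sites. Let $\rho(t)$ be the supremum of the maximal correlation between $\sigma(X_z:z\in A_1)$ and $\sigma(X_z:z\in A_2)$, over sets of at most two points whose distance is at least $t$. The condition is

$$\int_{R^d}\rho(|z|)\,dz\le L. \tag{2.3}$$

If $\lambda>0$, then for $i\ne j$ and bounded $\varphi$,

$$E\{R_i\varphi(X_i)\,R_j/\lambda(X_j)\}=E\{R_i\varphi(X_i)\}. \tag{2.4}$$

This is exact at every distance, and the right side does not depend on $i$. We solve an empirical version of (2.4) for $1/\lambda$. Close pairs serve to make the solution stable.

Let $\hat n$ and $\hat M(r)$ be the numbers of recorded sites and recorded $r$-pairs, and put $C_0=4L^3$. The sums in (I) and (II) run over recorded points.

**(I) The pilot estimator.** There are two cases.

(a) If $\gamma\ge s$, let $b$ be the largest dyadic number not exceeding $\frac12\hat n^{-1/(2s+1)}$. Put

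$$\hat g(x)=\frac1{\hat nb}\sum_iK_x\Big(\frac{X_i-x}b\Big),\qquad \hat\kappa\equiv1 .$$

Here $K_x$ is the polynomial of degree at most $q$ on $\{t\in[-1,1]:x+bt\in[0,1]\}$, extended by zero, for which $\int K_xU\,dt=U(0)$.

(b) If $1\le\gamma<s$, let $B$ be the smallest dyadic number not less than $\sqrt{\hat n}$. Let $\hat g$ be the density histogram of the recorded marks with $B$ equal bins, truncated to $[1/C_0,C_0]$. Put $\hat\kappa=1/\hat g$.

**(II) The estimator of $f$.** Let $r$ be the smallest dyadic number in $(0,1]$ with $\hat M(r)r^{H(2m+1)}\ge1$. Put $h=C_*r^H$, where $C_*=C_*(s,\gamma,L)$ is fixed in Section 4. For $x\in[0,1]$ let $I=[x-h,x+h]$ and $t_i=(X_i-x)/h$. Solve

$$\frac1{\hat M(r)}\sum_{r\text{-pairs}}1_I(X_i)\,\hat\kappa(X_j)\,U(t_i)U(t_j)^T\,\hat\theta=\frac1{\hat n}\sum_i1_I(X_i)U(t_i). \tag{2.5}$$

Let $\hat F(x)$ be $\hat\theta_0\hat\kappa(x)\hat g(x)$ truncated to $[1/C_0,C_0]$, or $1$ if the system is singular. Define

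$$\hat f(x)=\hat F(x)\Big/\int_0^1\hat F(y)\,dy. \tag{2.6}$$

If $r$ does not exist, or if $h>1/2$, put $\hat f\equiv1$.

We need three lemmas.

**Lemma 2.1.** *Assume (2.3). For $r\le1$ and $\varphi$ with values in any Euclidean space, the sum $S=\sum_{r\text{-pairs}}R_iR_j\varphi(X_i,X_j)$ satisfies*

$$E\|S-ES\|^2\le C\max_{r\text{-pairs}}E\|\varphi(X_i,X_j)\|^2\,\sum_QM_Q(r)^2,$$

*where $C=C(d,L)$. The analogous bound holds for $\sum_iR_i\varphi(X_i)$, with $n_Q$ in place of $M_Q(r)$.*

**Proof.** Take one coordinate of two terms whose pairs are at distance $t$. If the pairs have no common site, the covariance equals that of the conditional means given $X$. It is therefore at most $\rho(t)$ times the product of the $L^2$ norms. The same bound is trivial when $t=0$. Sum over coordinates by the Schwarz inequality.

Pairs starting in the cubes with corners $k$ and $k'$ are at distance at least $|k-k'|-\sqrt d-2$. Now use $2M_QM_{Q'}\le M_Q^2+M_{Q'}^2$, the monotonicity of $\rho$, and (2.3). Single sites are treated in the same way. ∎

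The next lemma uses Matheron's dead leaves model (see [1]). Take a unit Poisson process on $R^d\times(0,\infty)$, whose points $l$ have a location $y_l$ and an arrival time. Assign each $z\in R^d$ to the earliest point located within distance $1$ of $z$. Let $c_l(z)$ be the fraction of the unit ball about $z$ that is assigned to $l$, and let $\nu(z)=\#\{l:c_l(z)>0\}$.

**Lemma 2.2.** *The weights $c_l(z)$ sum to one and involve only the points located within distance $2$ of $z$. Moreover $\sum_l|c_l(z)-c_l(z')|\le C|z-z'|$ and $E\nu(z)<\infty$. If the points carry independent uniform labels, there is a stationary field $u_z$ with $C$-Lipschitz paths and uniform marginals on $[0,1]$, such that $u_z$ depends only on the labelled points within distance $2$ of $z$. Here $C=C(d)$.*

**Proof.** The assertions about the weights follow from their definition. Divide the unit ball about $z$ into finitely many sets of positive volume and diameter at most $1$. The ball is completely assigned once each of these sets has received a point. The number of arrivals within distance $2$ of $z$ up to that time has finite mean, so $E\nu(z)<\infty$.

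Let $\omega_l$ be the labels. Given the weights, $\sum_lc_l(z)\omega_l$ has a density bounded by $1/\max_lc_l(z)\le\nu(z)$. Its unconditional distribution function is therefore Lipschitz. Apply this function to $\sum_lc_l(z)\omega_l$ to obtain $u_z$. ∎

The last lemma is known; see [16, Section 3.2].

**Lemma 2.3.** *Let $\xi_k$ be centred random variables with a dependency graph of degree at most $D$, and suppose that $\sum\xi_k$ has variance one. Then its Wasserstein distance from $N(0,1)$ is at most $C_D\{\sum E|\xi_k|^3+(\sum E\xi_k^4)^{1/2}\}$.*

## 3. Main Results for $\hat f(x)$

Let $\mathcal P$ be the class of pairs $(X,\lambda)$ satisfying the following conditions.

**A.1** $X_0$ takes values in $[0,1]$ and has a density with $f\ge1/L$ and $\|f\|_s\le L$.

**A.2** $1/L\le\lambda\le1$ and $\|\lambda\|_\gamma\le L$.

**A.3** $E\{|X_v-X_0|^{2q+2}\mid X_0\}\le(L|v|^H)^{2q+2}$ a.s. for $|v|\le1$.

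**A.4** $X$ satisfies (2.3).

Fix $x_0\in[0,1]$. Below, $L_0$ is a constant depending only on $d$.

**Theorem 3.1.** (Upper Bound) *Assume that $\gamma\ge\min(s,1)$. For every $L_1$-regular set $Z$,*

$$\sup_{\mathcal P}E|\hat f(x_0)-f(x_0)|\le C\big(r_*^{Hm}+n^{-s/(2s+1)}\big), \tag{3.1}$$

*where $C$ depends only on $d,s,\gamma,H,L,L_1$.*

**Theorem 3.2.** (Lower Bound) *Assume that $L\ge L_0$. For every nonempty finite set $Z$ and every estimator $T$, which may use knowledge of $Z$,*

$$\sup_{\mathcal P}E|T-f(x_0)|\ge c\big(r_*^{Hm}+n^{-s/(2s+1)}\big), \tag{3.2}$$

*where $c$ depends only on $d,s,\gamma,H$. The supremum may be restricted to fields with range of dependence at most $6$ whose paths satisfy $|X_z-X_{z'}|\le L_0|z-z'|^H$.*

**Remark.** Under the assumptions of both theorems, uniformly consistent estimation along a sequence of $L_1$-regular sets is possible if and only if $M(r)\to\infty$ for every $r>0$. Designs with added close pairs were proposed in [5] because covariance parameters must be estimated. The theorems show how far such pairs also protect against selection.

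We say that a point process $N$ *lies between two Poisson processes* if it can be coupled with homogeneous Poisson processes $\Pi,\Pi'$ of positive intensities so that $\Pi\subset N\subset\Pi'$. Examples are the Poisson and Cox processes whose intensities are bounded and bounded away from zero. So are the Gibbs processes whose conditional intensities have this property [9].

**Theorem 3.3.** (Minimax Rate) *Assume that $\gamma\ge\min(s,1)$ and $L\ge L_0$. Let $N$ be independent of $X$ and lie between two Poisson processes. Let $Z=N\cap V$, where $V$ is a finite union of unit lattice cubes. Then, as $|V|\to\infty$,*

$$\inf_T\sup_{\mathcal P}E|T-f(x_0)|\asymp|V|^{-m/(2m+1+d/H)}+|V|^{-s/(2s+1)}. \tag{3.3}$$

*The estimator $\hat f$ attains this rate without knowledge of the law of $N$.*

**Remark.** The rate for independent sampling survives exactly when $\gamma\ge s(1+d/H)$. For $d=2$, $H=1/2$ and $s=\gamma=2$, the rate $|V|^{-2/5}$ of [17] becomes $|V|^{-2/9}$.

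A point process has a *hard core* if, for some $r>0$, it almost surely has no $r$-pair.

**Theorem 3.4.** (Identifiability) *Let the sites form a stationary simple point process $N$ on $R^d$, independent of $X$ and with locally finite second moments.*

(i) *If $N$ has no hard core, the law of the recorded marked process determines the law of $X_0$. Here $X$ may be any measurable stationary real field and $\lambda$ any measurable function into $(0,1]$, and the law of $N$ need not be known.*

(ii) *If $N$ has a hard core and $L\ge L_0$, then two members of $\mathcal P$ with different values of $f(x_0)$ give the recorded process the same law.*

## 4. Proofs of Theorems 3.1—3.4

**Proof of Theorem 3.1.** Since $\hat f$ and $f$ are bounded, we may assume that $r_*$ and $1/n$ are smaller than any fixed constant. Put $g=\lambda f$. Put $(\kappa,w)=(1,1/\lambda)$ in case (a), and $(\kappa,w)=(1/g,f)$ in case (b). In both cases

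$$\lambda\kappa w=1,\qquad f=w\kappa g,\qquad \|w\|_m\le C,\qquad c\le\lambda\kappa\le C. \tag{4.1}$$

We first remove the randomness of the tuning parameters. Let $C_1=2(2L^2)^{1/(H(2m+1))}$. Let $\mathcal E$ be the event that $\hat n\ge n/(2L)$, and that $\hat M(r)\ge M(r)/(2L^2)$ both for $r=r_*$ and for all dyadic $r\in[r_*,C_1r_*]$. By Lemma 2.1, (2.2) and Chebyshev's inequality,

$$P(\mathcal E^c)\le C/n+C/M(r_*)\le C/n+Cr_*^{H(2m+1)}.$$

This is negligible in (3.1).

On $\mathcal E$ the selected $r$ lies in $[r_*,C_1r_*]$, and $b\asymp n^{-1/(2s+1)}$ or $B\asymp\sqrt n$. These parameters are dyadic, so they range over a nonrandom set of bounded cardinality. It therefore suffices to bound the mean error on $\mathcal E$ for fixed values of them. With $M=M(r)$, such values satisfy

$$h^m+(Mh)^{-1/2}\le Cr_*^{Hm},\qquad M\le C\sum_Qn_Q^2\le Cn. \tag{4.2}$$

Put $\tilde g=(\hat n/n)\hat g$. Put $\tilde\kappa=1$ in case (a) and $\tilde\kappa=1/\tilde g$ in case (b). Define

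$$\tilde A=\frac1{Mh}\sum_{r\text{-pairs}}R_iR_j1_I(X_i)\tilde\kappa(X_j)U(t_i)U(t_j)^T,\qquad \tilde\mu=\frac1{nh}\sum_iR_i1_I(X_i)U(t_i).$$

In both cases, before truncation,

$$\hat F(x)=\tau\,(\tilde A^{-1}\tilde\mu)_0\,\tilde\kappa(x)\tilde g(x),\qquad \tau=\frac{\hat M(r)/M}{(\hat n/n)^2}. \tag{4.3}$$

The factor $\tau$ does not depend on $x$. On $\mathcal E$ it lies in $[1/(2L^2),4L^2]$, so $\tau f(x)\in[1/C_0,C_0]$.

Let $A^\circ$ be $\tilde A$ with $\kappa$ in place of $\tilde\kappa$. Put $A=EA^\circ$ and $\mu=E\tilde\mu$. We take $C_*\ge L$. By A.3 and stationarity, every $r$-pair satisfies

$$E\{|t_j-t_i|^k\mid X_i\}\le(L/C_*)^k\qquad(0<k\le2q+2), \tag{4.4}$$

and the same bound holds conditionally on $X_j$.

*Stability.* Replace $U(t_j)$ by $U(t_i)$ in $A$. The resulting matrix is symmetric. By (4.1), A.1 and A.2 it dominates $ch^{-1}\int_{I\cap[0,1]}UU^T((y-x)/h)\,dy$. Since $I\cap[0,1]$ contains one half of $I$, its least eigenvalue is at least $c$. By (4.4) the replacement changes $A$ by at most $C/C_*$. These constants do not depend on $C_*$. We fix $C_*$ so large that

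$$\|A^{-1}\|\le C. \tag{4.5}$$

*Bias.* Let $\theta^TU((y-x)/h)$ be the Taylor polynomial of $w$ at $x$. Then $\theta_0=w(x)$ and $\|\theta\|\le C$. The vector $\mu-A\theta$ is the average over $r$-pairs of

$$h^{-1}E\big[1_I(X_i)\lambda(X_i)U(t_i)\{1-\lambda(X_j)\kappa(X_j)\theta^TU(t_j)\}\big].$$

By (4.1), the expression in braces is at most $C|X_j-x|^m$ in absolute value. Hence (4.4) gives

$$\|\mu-A\theta\|\le Ch^m. \tag{4.6}$$

*Variance.* By (4.4), $E\|1_I(X_i)U(t_i)U(t_j)^T\|^2\le Ch$. Lemma 2.1 and (4.2) give

$$E\|A^\circ-A\|+E\|\tilde\mu-\mu\|\le C(Mh)^{-1/2}. \tag{4.7}$$

In case (a) we have $\tilde A=A^\circ$. In case (b) the histogram is inaccurate at individual points, but its errors average out.

**Lemma 4.1.** *In case (b), $E\{\|\tilde A-A^\circ\|;\mathcal E\}\le C(Mh)^{-1/2}$.*

**Proof.** Let $\bar g_k$ be the average of $g$ over the $k$-th bin, and put

$$\delta_k=\frac Bn\sum_iR_i1\{X_i\in\text{bin }k\}-\bar g_k.$$

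Then $E\delta_k=0$, and $E\delta_k^2\le CB/n\le C/B$ by Lemma 2.1.

On $\mathcal E$, the value $\tilde g_k$ of $\tilde g$ on this bin is $\bar g_k+\delta_k$ truncated to an interval. This interval contains $[1/(4L^3),2L^2]$ and lies in a fixed compact subset of $(0,\infty)$. Since $L^{-2}\le\bar g_k\le L$, truncation occurs only if $|\delta_k|\ge c$. So $\Delta_k=1/\tilde g_k-1/\bar g_k$ satisfies

$$|\Delta_k|\le C|\delta_k|,\qquad|\Delta_k+\delta_k/\bar g_k^2|\le C\delta_k^2. \tag{4.8}$$

Write $\tilde A=\sum_kS_k/\tilde g_k$, where $S_k$ collects the pairs with $X_j$ in bin $k$. By (4.4), its version conditional on $X_j$, and Lemma 2.1 applied to the vector $(S_k)_k$, respectively,

$$\sum_k\|ES_k\|\le C,\qquad\max_k\|ES_k\|\le\frac C{Bh},\qquad\sum_kE\|S_k-ES_k\|^2\le\frac C{Mh}. \tag{4.9}$$

Since $g$ is Lipschitz, $E\|\sum_kS_k/\bar g_k-A^\circ\|\le C/B$. It remains to estimate

$$\sum_kS_k\Delta_k=\sum_k(S_k-ES_k)\Delta_k+\sum_kES_k\Big(\Delta_k+\frac{\delta_k}{\bar g_k^2}\Big)-\sum_kES_k\frac{\delta_k}{\bar g_k^2}.$$

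On $\mathcal E$ the first sum has mean norm at most $C(Mh)^{-1/2}$, by the Schwarz inequality and $\sum_kE\delta_k^2\le C$. The second has mean norm at most $C/B$.

The third is the centred version of $n^{-1}\sum_iR_i\varphi(X_i)$, where $\varphi=B\,ES_k/\bar g_k^2$ on bin $k$. By (4.9),

$$E\|\varphi(X_0)\|^2\le CB\sum_k\|ES_k\|^2\le C/h.$$

By Lemma 2.1 the third sum therefore has mean norm at most $C(nh)^{-1/2}$. Since $B\asymp\sqrt n$ and $M\le Cn$, the lemma follows. ∎

We return to the theorem. If $\|\tilde A-A\|$ is below a small constant, then $\|\tilde A^{-1}\|\le C$ by (4.5), and $\tilde A^{-1}\tilde\mu-\theta=\tilde A^{-1}(\tilde\mu-\tilde A\theta)$. Hence in all cases

$$|(\tilde A^{-1}\tilde\mu)_0-w(x)|\wedge1\le C\big(\|\tilde A-A\|+\|\tilde\mu-\mu\|+\|\mu-A\theta\|\big), \tag{4.10}$$

where the left side is read as $1$ if $\tilde A$ is singular.

In case (b), $\tilde\kappa\tilde g=\kappa g=1$. In case (a), $\|g\|_s\le C$, so Taylor's formula and Lemma 2.1 give

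$$E|\tilde g(x)-g(x)|\le C\{b^s+(nb)^{-1/2}\}\le Cn^{-s/(2s+1)}.$$

Combining (4.2), (4.3), (4.6), (4.7), (4.10) and Lemma 4.1, we obtain, uniformly in $x$,

$$E\{|\hat F(x)-\tau f(x)|;\mathcal E\}\le C\big(r_*^{Hm}+n^{-s/(2s+1)}\big).$$

Integration in $x$ gives the same bound for $\int\hat F-\tau$. Since $\int\hat F\ge1/C_0$, (3.1) follows. ∎

For the lower bound we multiply $f$ by a factor and divide $\lambda$ by the same factor. We construct the field so that this change is invisible at isolated sites, even when the large-scale part of the field is revealed.

**Lemma 4.2.** *There are constants $L_0$, $C$ and $\sigma\le1/4$, depending only on $d$, with the following property. For every integer $\ell\ge2$ there are a function $\psi_*$ on $[0,1]$ and stationary fields $X^\varepsilon$, $0\le\varepsilon\le\sigma$, such that:*

(i) *$|\psi_*|\le1$, $|\psi_*(x_0)|\ge1/10$, and $\|\psi_*\|_\beta\le C_\beta\ell^\beta$ for every $\beta>0$.*

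(ii) *$X^\varepsilon$ has density $1+\varepsilon\psi_*$ on $[0,1]$ and range of dependence at most $6$, and $|X^\varepsilon_z-X^\varepsilon_{z'}|\le L_0|z-z'|^H$.*

(iii) *Put $\lambda_\varepsilon=\frac12(1+\varepsilon\psi_*)^{-1}$. For any finite $Z$, let $P_0,P_1,P_2$ be the laws of $(R_i,R_iX_i)_{i\le n}$ under $(X^0,\frac12)$, $(X^\varepsilon,\lambda_\varepsilon)$ and $(X^\varepsilon,\frac12)$. Their Kullback divergences satisfy*

$$\mathrm{KL}(P_1,P_0)\le C\varepsilon^2M(4\ell^{-1/H})/\ell,\qquad \mathrm{KL}(P_2,P_0)\le C\varepsilon^2n/\ell. \tag{4.11}$$

**Proof.** *The perturbation.* On the circle $\mathbb T=R/2\ell\mathbb Z$, let $|t|$ denote the distance from $0$. Let $\chi$ be the convolution of $\big||t|-\ell x_0\big|$ with a fixed smooth even probability density supported in $[-1,1]$. Put $a=e^{-\chi}$. Then $a$ is even, $0<a\le1$, $|\chi'|\le1$ and $\int_{\mathbb T}a^2\le C$. All derivatives of $\chi$ are bounded uniformly in $\ell$.

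For $j\in\{1,2\}$, to be chosen below, define

$$\psi(t)=a(t)\cos2\pi jt,\qquad k_y(t)=\frac{1\{|t-y|\le1/2\}}{W(y)a(t)},$$

where $W(y)$ makes $k_y$ a probability density. The factor $a$ cancels in $k_y\psi$, so

$$\int k_y(t)\psi(t)\,dt=0\quad\text{for every }y. \tag{4.12}$$

The function $p(t)=\int k_y(t)\,dy$ is even. It is bounded, bounded away from zero, and has bounded derivatives of every order, all uniformly in $\ell$. Put $\Phi(t)=\ell^{-1}\int_0^tp$, which maps $[0,\ell]$ onto $[0,1]$, and put $\psi_*=\psi\circ\Phi^{-1}$. The $k$-th derivative of $\psi_*$ is $O(\ell^k)$, which gives the norm bounds in (i).

Suppose that $Y$ is uniform on $\mathbb T$ and that $T$ has conditional density $k_Y$. Then $\Phi$ is the distribution function of $|T|$, and $\big||T|-|Y|\big|\le1/2$. Hence $t_0=\Phi^{-1}(x_0)$ is within $1/2$ of $\ell x_0$, and $a(t_0)\ge e^{-3/2}$. Now $\Phi$ does not depend on $j$, and one of $|\cos2\pi t_0|$, $|\cos4\pi t_0|$ is at least $1/2$. Choosing $j$ accordingly proves (i).

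*The field.* For $|\eta|\le1/4$, (4.12) shows that

$$v\mapsto k_y(y+v)\{1+\eta\psi(y+v)/a(y)\}$$

is a probability density on $[-\frac12,\frac12]$. It is bounded away from zero there, and its derivatives in $y$ and $\eta$ are bounded. Its quantile function $D(y,\eta,u)$ is therefore Lipschitz in all three variables, uniformly in $\ell$.

Put $r=\ell^{-1/H}$, so that $r\le1/\ell$. Take three independent copies of the construction in Lemma 2.2. The first gives a uniform field $u'$, and we put $Y_z=2\ell u'_z\in\mathbb T$. The second gives a uniform field $u$. The third gives locations $y_l$ and weights $c_l$.

Since $Y$ is $C\ell$-Lipschitz and $|\chi'|\le1$, there is $C_2=C_2(d)\ge1$ such that

$$a(Y_z)\le C_2a(Y_{z'})\qquad(|z-z'|\le3r). \tag{4.13}$$

Put $\sigma=1/(4C_2)$. Use the labels of the third copy to generate variables $\sigma_l\in\{-\sigma,\sigma\}$. Given $Y$, $u$ and the unlabelled third process, these are to be independent with means $\varepsilon a(Y_{ry_l})$. Define

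$$\eta_z=\sum_lc_l(z/r)\,\sigma_l\frac{a(Y_z)}{a(Y_{ry_l})},\qquad T_z=Y_z+D(Y_z,\eta_z,u_{z/r}),\qquad X_z^\varepsilon=\Phi(|T_z|).$$

The parameter $\varepsilon$ enters only through the law of the $\sigma_l$.

By (4.13), $|\eta_z|\le1/4$. Also $E(\eta_z\mid Y)=\varepsilon a(Y_z)$, and $u_{z/r}$ is uniform and independent of $(Y,\eta)$. The density defining $D$ is affine in $\eta$. Consequently

$$P(T_z\in dt\mid Y)=k_{Y_z}(t)\{1+\varepsilon\psi(t)\}\,dt. \tag{4.14}$$

Averaging over $Y$ shows that $X_z^\varepsilon$ has density $1+\varepsilon\psi_*$.

The field is stationary. Its value at $z$ depends only on Poisson points whose locations, after rescaling, are within $2+2r\le3$ of $z$. By Lemma 2.2 and (4.13), $\eta$ is $(C/r)$-Lipschitz. Since $\Phi'\le C/\ell=Cr^H$ and $|D|\le1/2$, we have for $|v|\le1$

$$|X^\varepsilon_{z+v}-X^\varepsilon_z|\le C|v|+Cr^H\min(1,|v|/r)\le C|v|^H.$$

This proves (ii).

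*The divergences.* The law of $Y$ is the same in all three models, so it suffices to bound the mean conditional divergence given $Y$. Call a site *isolated* if no other site is within $4r$ of it. Given $Y$, the observations at isolated sites are independent of each other and of the remaining observations. At any site, (4.14) and $\psi_*(X_z^\varepsilon)=\psi(T_z)$ give

$$P(R=1,\ T_z\in dt\mid Y)=\tfrac12k_{Y_z}(t)\,dt$$

under both $(X^\varepsilon,\lambda_\varepsilon)$ and $(X^0,\frac12)$. Isolated sites therefore contribute nothing to the comparison of $P_1$ with $P_0$.

Let $Z'$ be the set of the other sites, so that $\#Z'\le M(4r)$. To bound the divergence of their observations, reveal $u$, the unlabelled third process, and those $\sigma_l$ for which $c_l(z_i/r)>0$ for some $z_i\in Z'$. This can only increase the divergence. The revealed variables determine the marks on $Z'$ by the same formula in both models.

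Apply the chain rule. The field $u$ and the unlabelled process contribute zero. Each revealed $\sigma_l$ contributes at most $C\varepsilon^2a(Y_{ry_l})^2$. Each $R_i$ contributes, given the marks, at most $C\varepsilon^2\psi(T_{z_i})^2\le C\varepsilon^2a(Y_{z_i})^2$. By (4.13), the mean total is at most

$$C\varepsilon^2\sum_{z_i\in Z'}E\{1+\nu(z_i/r)\}\,Ea(Y_{z_i})^2\le C\varepsilon^2\,\#Z'/\ell.$$

This is the first bound in (4.11). The same argument with $Z'=Z$ gives the second. ∎

**Proof of Theorem 3.2.** Enlarge $L_0$ so that it exceeds $3$ and the volume of a ball of radius $6$. The fields of Lemma 4.2 then satisfy A.3 and A.4.

We use Le Cam's two-point bound with Pinsker's inequality [18, Chapter 2]: if two models have divergence at most $1/2$ and their values of $f(x_0)$ differ by $\Delta$, then every estimator has mean error at least $\Delta/4$ in one of them.

Take $\ell=\lceil(8/r_*)^H\rceil$ and $\varepsilon=c_1\ell^{-m}$. For small $c_1$, both $(X^0,\frac12)$ and $(X^\varepsilon,\lambda_\varepsilon)$ belong to $\mathcal P$. By (2.1),

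$$M(4\ell^{-1/H})\le M(r_*/2)<(r_*/2)^{-H(2m+1)}\le\ell^{2m+1}.$$

Thus $\mathrm{KL}(P_1,P_0)\le Cc_1^2\le1/2$, and the error is at least $\varepsilon/40\ge cr_*^{Hm}$.

Next take $\ell=\lceil n^{1/(2s+1)}\rceil+1$ and $\varepsilon=c_1\ell^{-s}$, and compare $P_2$ with $P_0$. This gives the lower bound $cn^{-s/(2s+1)}$. ∎

**Proof of Theorem 3.3.** For a homogeneous Poisson process restricted to $V$ and $r\le1$, the variables $M_Q(r)$ have bounded range of dependence. Moreover $M_Q(r)^k$ is at most $M_Q(r)$ times the $(2k-2)$-th power of the number of points within distance $1$ of $Q$. The Mecke formula [11, Chapter 4] therefore gives, for $Q\subset V$,

$$EM_Q(r)\ge cr^d,\qquad EM_Q(r)^k\le C_kr^d.$$

Put $r_0=c_0|V|^{-1/(d+H(2m+1))}$. At each dyadic $r\in[r_0/2,1]$, apply Chebyshev's inequality to $\sum M_Q(r)$ for $\Pi$ and to $\sum M_Q(r)^2$ for $\Pi'$. Treat $\sum n_Q$ and $\sum n_Q^2$ likewise. All these counts are monotone in $r$ and in the set of sites. Hence, outside an event of probability at most $C/(|V|r_0^d)$,

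$$c|V|\le n\le\sum n_Q^2\le C|V|,\qquad c|V|r^d\le M(r)\le\sum M_Q(r)^2\le C|V|r^d\quad(r_0\le r\le1).$$

The constants do not depend on $c_0$. If $c_0$ is small, these inequalities imply that $r_*\ge r_0$, that $r_*\asymp r_0$, and that $Z$ is $L_1$-regular for a fixed $L_1$. The exceptional probability is $O(r_0^{H(2m+1)})$. Theorem 3.1, applied conditionally on $Z$, gives the upper bound.

For the lower bound, reveal $Z$ and average (4.11), using $EM(4r)\le C|V|r^d$ and $En\le C|V|$. Then argue as for Theorem 3.2, with $\ell\asymp|V|^{1/(2m+1+d/H)}$ and with $\ell\asymp|V|^{1/(2s+1)}$. ∎

**Proof of Theorem 3.4.** (i) Let $F$ be the law of $X_0$. A typical recorded mark has law $F_1$, where $dF_1\propto\lambda\,dF$. Let $\alpha$ be the reduced second factorial moment measure of $N$. The mean number of recorded $r$-pairs with first site in the unit cube and first mark in a Borel set $A$ is

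$$\int_{|v|\le r}E\{\lambda(X_0)\lambda(X_v);X_0\in A\}\,\alpha(dv).$$

Its total mass is finite, and it is positive because there is no hard core. By stationarity and continuity of translation in $L^1$,

$$E|\lambda(X_v)-\lambda(X_0)|=E\int_{[0,1]^d}|\lambda(X_{z+v})-\lambda(X_z)|\,dz\to0\qquad(v\to0).$$

After normalization, the above measures therefore converge as $r\to0$ to the law $F_2$ with $dF_2\propto\lambda^2dF$. So the recorded process determines $F_1$ and $F_2$, and $dF\propto(dF_1/dF_2)\,dF_1$.

(ii) Choose $\ell$ so large that $N$ has no $4\ell^{-1/H}$-pair, and put $\varepsilon=c_1\ell^{-m}$. By (4.11), $P_1=P_0$ on every finite subset of $N$. ∎

## 5. Main Results for Poisson Sites

For homogeneous Poisson sites the normalization (2.6) is unnecessary, and conditions on $f$ and $\lambda$ are needed only near the point of interest. In this section $\lambda$ is an intensity and need not be bounded by one. We take $s=\gamma$ and assume the following.

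**B.1** $X$ is real-valued. Given $X$, the recorded points form a Poisson process with intensity $\lambda(X_z)$ on $V$. The domain $V$ is a finite union of unit lattice cubes, and $|V|\to\infty$.

**B.2** The point $x$ is interior to a compact interval $J$. On $J$, $X_0$ has a density $f$, and both $f$ and $\lambda$ are positive with finite norm $\|\cdot\|_\gamma$.

**B.3** A.3 holds on the event $\{X_0\in J\}$, and A.4 holds.

For instance, B.3 holds for a Gaussian field whose correlation function has compact support and equals $1-O(|v|^{2H})$ near the origin.

Discard the points with marks outside $J$. For nonrandom $r$ and $h$, put $\Gamma=\int_V\int_V1\{|z-z'|\le r\}\,dz\,dz'$, so that $\Gamma\asymp|V|r^d$ for $r\le1$. Define

$$A_V=\frac1{\Gamma h}\sum_{r\text{-pairs}}1_I(X_i)U(t_i)U(t_j)^T,\qquad\mu_V=\frac1{|V|h}\sum_i1_I(X_i)U(t_i).$$

Let $\Sigma=\int_{-1}^1UU^Tdt$ and $K(t)=(\Sigma^{-1}U(t))_0\,1_{[-1,1]}(t)$. The estimators of $1/\lambda(x)$ and $f(x)$ are

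$$w_V(x)=(A_V^{-1}\mu_V)_0,\qquad f_V(x)=w_V(x)\,\frac1{|V|h}\sum_iK(t_i),$$

with $w_V(x)=0$ if $A_V$ is singular.

**Theorem 5.1.** *Assume B.1–B.3. There is a constant $C_*$ with the following property. If $h\to0$, $h\ge C_*r^H$ and $\Gamma h\to\infty$, then $w_V(x)-1/\lambda(x)$ and $f_V(x)-f(x)$ are both $O_P(h^\gamma+(\Gamma h)^{-1/2})$. In particular, the choice $h=C_*r^H\asymp|V|^{-1/(2\gamma+1+d/H)}$ gives the order $|V|^{-\gamma/(2\gamma+1+d/H)}$.*

**Theorem 5.2.** (Central Limit Theorem) *Assume B.1–B.3. Suppose that $h\to0$, $r^H/h\to0$, $\Gamma h\to\infty$ and $\Gamma h^{2\gamma+1}\to0$. Then*

$$\sqrt{\Gamma h}\,\{f_V(x)-f(x)\}\xrightarrow{\mathcal D}N\Big(0,\ \frac{2f(x)}{\lambda(x)^2}\int K^2\Big). \tag{5.1}$$

*If $M_V$ is the number of retained $r$-pairs whose first mark is in $I$, then*

$$\sqrt{M_V}\,\{f_V(x)/f(x)-1\}\xrightarrow{\mathcal D}N\Big(0,\ 4\int K^2\Big). \tag{5.2}$$

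The limit in (5.2) contains no unknown quantity, so it yields asymptotic confidence intervals for $f(x)$.

## 6. Proofs of Theorems 5.1—5.2

Put $\Lambda_z=\lambda(X_z)1_J(X_z)$, which is bounded. Double integrals below are over $\{(z,z')\in V^2:|z-z'|\le r\}$. Note that $r\to0$.

**Proof of Theorem 5.1.** As in Lemma 2.1, condition (2.3) gives, for square-integrable $\zeta$,

$$\mathrm{Var}\iint\zeta(X_z,X_{z'})\,dz\,dz'\le C|V|r^{2d}\sup_{|v|\le r}E\zeta(X_0,X_v)^2. \tag{6.1}$$

Let $\varphi(X_i,X_j)$ be a fixed linear combination of the entries of $1_I(X_i)U(t_i)U(t_j)^T$. Let $S$ be its sum over $r$-pairs, and write $\varphi_{zz'}=\varphi(X_z,X_{z'})$. By B.3, $E\varphi_{zz'}^2\le Ch$. The Mecke formula gives

$$E(S\mid X)=\iint\varphi_{zz'}\Lambda_z\Lambda_{z'},\qquad \mathrm{Var}(S\mid X)=I_1+I_2,$$

where

$$I_1=\iint(\varphi_{zz'}^2+\varphi_{zz'}\varphi_{z'z})\Lambda_z\Lambda_{z'},\qquad I_2=\int_V\Lambda_z\Big\{\int_{z'\in V,\,|z'-z|\le r}(\varphi_{zz'}+\varphi_{z'z})\Lambda_{z'}\,dz'\Big\}^2dz.$$

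By (6.1) and the Schwarz inequality,

$$EI_1=O(\Gamma h),\qquad EI_2+\mathrm{Var}\,E(S\mid X)=O(|V|r^{2d}h)=o(\Gamma h). \tag{6.2}$$

Thus $A_V-EA_V=O_P((\Gamma h)^{-1/2})$. The same calculation for single points, together with Taylor's formula, gives

$$\mu_V-E\mu_V=O_P((|V|h)^{-1/2}),\qquad\frac1{|V|h}\sum_iK(t_i)=\lambda(x)f(x)+O_P(h^\gamma+(|V|h)^{-1/2}). \tag{6.3}$$

The proofs of (4.5) and (4.6) apply to $EA_V$ and $E\mu_V$, with $w=1/\lambda$ and $\kappa=1_J$, after two observations. First, $E(\Lambda_{z'}\mid X_z)\ge c$ on $\{X_z\in I\}$, by B.3 and Markov's inequality. Second, $1\le C|X_{z'}-x|^\gamma$ whenever $X_{z'}\notin J$. Hence, for large $C_*$,

$$\|(EA_V)^{-1}\|\le C,\qquad\|E\mu_V-EA_V\theta\|\le Ch^\gamma. \tag{6.4}$$

The theorem follows from $w_V(x)-1/\lambda(x)=(A_V^{-1}(\mu_V-A_V\theta))_0$. ∎

**Proof of Theorem 5.2.** Write $f=f(x)$ and $\lambda=\lambda(x)$. Since $r^H/h\to0$, B.3 shows that $(X_{z'}-X_z)/h\to0$ in conditional $L^{2q+2}$, uniformly for $X_z\in I$ and $|z-z'|\le r$. Hence $EA_V\to\lambda^2f\Sigma$, and $A_V$ has the same limit in probability. Also $\theta\to U(0)/\lambda$.

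The errors in (6.3) and the bias in (6.4) are of smaller order than $(\Gamma h)^{-1/2}$. Therefore

$$\sqrt{\Gamma h}\,\{f_V(x)-f\}=-\frac1{\lambda^2}\,\frac{S-ES}{\sqrt{\Gamma h}}+o_P(1),\qquad S=\sum_{r\text{-pairs}}K(t_i). \tag{6.5}$$

By (6.2) we may replace $ES$ by $E(S\mid X)$.

The kernel $K$ is bounded, and it is continuous except at $\pm1$. So for this $S$ we have $EI_1/(\Gamma h)\to2\lambda^2f\int K^2$. By (6.1), $\mathrm{Var}\,I_1=O(|V|r^{2d}h)=o((\Gamma h)^2)$. Together with (6.2), this gives

$$\frac{\mathrm{Var}(S\mid X)}{\Gamma h}\xrightarrow{P}2\lambda^2f\int K^2. \tag{6.6}$$

Divide $R^d$ into cubes of side $r$, and write $S=\sum S_k$ according to the cube containing the first point of the pair. Given $X$, the $S_k$ have a dependency graph of bounded degree.

Let $P_k$ count the $r$-pairs that start in the $k$-th cube and have first mark in $I$. Then $|S_k|\le CP_k$. Since $\Lambda$ is bounded, the moment argument in the proof of Theorem 3.3 gives $E(P_k^j\mid X)\le CE(P_k\mid X)$ for $j=3,4$. Consequently

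$$\sum_kE|S_k-E(S_k\mid X)|^j=O(\Gamma h)\qquad(j=3,4).$$

By Lemma 2.3 and (6.6), the conditional law of $\{S-E(S\mid X)\}/\sqrt{\Gamma h}$ converges in probability to $N(0,2\lambda^2f\int K^2)$. With (6.5) this proves (5.1).

Finally $M_V/(\Gamma h)=(A_V)_{00}\to2\lambda^2f$ in probability, which gives (5.2). ∎

**Remark. I.** In the model of Section 5, if the joint density $f(x,y:v)$ exists, recorded pairs have intensity $\lambda(x)\lambda(y)f(x,y:v)$. A pair estimator of the kind studied in [17], normalized to estimate this intensity, can be corrected by the factor $w_V(x)w_V(y)$. If B.2 and B.3 hold at both points, Theorem 5.1 shows that the additional relative error is $O_P(|V|^{-\gamma/(2\gamma+1+d/H)})$.

**II.** The tuning of $\hat f$ uses $s,\gamma,H$ and $L$. We have not treated adaptation to these constants, nor measurement error in the marks. For $\gamma<\min(s,1)$, Theorem 3.2 still holds, but we have no matching upper bound. Fields with smoother than Lipschitz paths are covered by the upper bound with $H=1$, and their exact rate is left open.
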